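# Meta-Thompson Sampling with Exact Planning: A Horizon-Free Cost of Learning the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that solves a sequence of bandit tasks can learn their common prior, and pays extra regret while doing so. We study this cost in the Gaussian model of Kveton et al. (2021), with $m$ tasks of $n$ rounds. Their bound on the cost is $\tilde O(n^2\sqrt m)$, and later work reduced it to $\tilde O(\sqrt{mn})$. We show that, with high probability, the cost can be made $O(\log m)$ uniformly in $n$. Our benchmark is the exact regret of the Bayes-optimal policy that knows the prior. The algorithm samples a prior from the meta-posterior and plans optimally for it, so the result is statistical rather than computational. A lower bound shows that the rate $\log m$ is optimal.

## 1. Introduction

In a *stochastic bandit* (Lai & Robbins, 1985; Lattimore & Szepesvári, 2020), an agent chooses one of $K$ arms in each of $n$ rounds and sees a noisy reward of that arm only. A prior over the mean rewards tells the agent which arms are worth trying. When many bandit instances share an unknown prior, the agent can estimate it from the earlier instances and use it in the later ones. We ask how much is lost compared with knowing the prior from the start.

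Kveton et al. (2021) posed this question for $m$ tasks drawn from an *instance prior* $P_*$, which is itself drawn from a known *meta-prior* $Q$. Their algorithm MetaTS samples a prior from the meta-posterior and runs Thompson sampling (TS) with it. For Gaussian bandits, their main theorem bounds the regret, with high probability, by
$$m\,\bar R_{\rm TS}+\tilde O\big(Kn^2\sqrt m+Km+n\big),$$
where $\bar R_{\rm TS}=\tilde O(\sqrt{Kn})$ is a prior-dependent bound for TS with prior $P_*$. Basu et al. (2021) reduced the cost of learning the prior to $\tilde O(\sqrt{mn})$ with a different algorithm. In both results the cost grows with the horizon. In both, the leading term is only an upper bound on what an informed agent achieves, so a further loss in every task is not ruled out.

This paper has three contributions. First, we give an algorithm, MetaPlan, whose regret is at most $mW+O(\log m)$ with high probability. Here $W$ is the smallest single-task regret attainable when $P_*$ is known, and the hidden constant does not depend on $n$. Second, we prove the sensitivity bounds behind this result. A Bayes-optimal policy with a wrong prior mean loses a bounded amount at every horizon, and on average the loss is quadratic in the error. Third, we show that every algorithm loses $\Omega(\log m)$. The improvement in $m$ and $n$ has a price: MetaPlan needs exact planning, and our constants are worse in $K$ and in the failure probability.

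## 2. Setting

We write $[K]=\{1,\dots,K\}$, $e_i$ for the $i$-th basis vector, and $\|\cdot\|$ for the Euclidean norm. For a random variable $X$, we write $\|X\|_p$ for its $L^p$ norm and $\mathbb E[X;G]$ for $\mathbb E[X\mathbb 1\{G\}]$.

The model is that of Kveton et al. (2021). A vector $\mu_*\sim Q=\mathcal N(0,\sigma_q^2I_K)$ is drawn once. The instance in task $s\in[m]$ is an independent draw $\theta_s\sim P_*=\mathcal N(\mu_*,\sigma_0^2I_K)$. Pulling arm $A_{s,t}$ in round $t\in[n]$ gives reward $\mathcal N(\theta_s(A_{s,t}),\sigma^2)$. The three variances are known. The regret is
$$R(m,n;P_*)=\sum_{s=1}^m\mathbb E\Big[\sum_{t=1}^n\max_i\theta_s(i)-\theta_s(A_{s,t})\,\Big|\,\mu_*\Big].$$
We assume $n\ge K\ge2$ and $m\ge2$. We rescale the rewards so that $\sigma=1$, and put $\lambda=\sigma_0^{-2}$ and $L=\log n$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the three variances and may change between occurrences.

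For a single instance $\theta$, let
$$\Delta_i=\max_j\theta_j-\theta_i,\qquad \Gamma=\sum_i\Delta_i,\qquad D=1+\max_i\Delta_i .$$
Thus $\Gamma\le KD$ is the regret of pulling each arm once. The symbols $\mathbb P_\mu$ and $\mathbb E_\mu$ refer to one task with $\theta\sim\mathcal N(\mu,I_K/\lambda)$. Let $\rho(\mu)=1+\|\mu\|_\infty+\sqrt{\log K}$. Gaussian concentration for $\|\theta-\mu\|_\infty$ gives
$$(\mathbb E_\mu D^4)^{1/4}\le C\rho(\mu),\qquad \mathbb E_\mu e^{tD}\le e^{Ct(t+\rho(\mu))}\quad(t\ge0).\tag{1}$$

Let $r(\mu,\pi)$ be the expected $n$-round regret of policy $\pi$ under $\mathbb P_\mu$. Let $W_t(x,\lambda')$ be the smallest expected $t$-round regret under the prior $\mathcal N(x,I_K/\lambda')$, and let $W(\mu)=W_n(\mu,\lambda)$. Backward induction, with ties broken by index, gives a *Bayes-optimal policy* $\pi_\mu$ with $r(\mu,\pi_\mu)=W(\mu)$. This policy is measurable in $\mu$ and optimal from every history.

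We define the *misspecification loss* and the *excess regret* by
$$\ell(\mu,\nu)=r(\mu,\pi_\nu)-W(\mu),\qquad \mathcal E(\mu_*)=R(m,n;P_*)-mW(\mu_*).$$
Given $\mu_*$, the earlier tasks are independent of $\theta_s$ and only randomize the policy used in task $s$. Hence each task contributes a nonnegative amount to $\mathcal E(\mu_*)$, for any algorithm.

## 3. Meta-Thompson Sampling with Exact Planning

### 3.1 Meta-Posterior

Let $T_{s,i}$ be the number of pulls of arm $i$ in task $s$ and $\bar Y_{s,i}$ their average reward, set to zero if there are none. Let $\omega_{s,i}=T_{s,i}/(T_{s,i}\sigma_0^2+1)$. Kveton et al. (2021, Section 3.3) show that the likelihood of task $s$, as a function of the prior mean $\mu$, is proportional to $\exp[-\sum_i\omega_{s,i}(\bar Y_{s,i}-\mu_i)^2/2]$. So the posterior $Q_s$ of $\mu_*$ before task $s$ has independent entries $\mathcal N(\hat\mu_{s,i},\hat\sigma_{s,i}^2)$, where
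$$\hat\sigma_{s,i}^{-2}=\sigma_q^{-2}+\sum_{t<s}\omega_{t,i},\qquad \hat\mu_{s,i}=\hat\sigma_{s,i}^2\sum_{t<s}\omega_{t,i}\bar Y_{t,i}.\tag{2}$$
Let $M_s=\min_i|\{t<s:T_{t,i}\ge1\}|$. Then $\sum_{t<s}\omega_{t,i}\ge M_s/(1+\sigma_0^2)$ for every arm.

### 3.2 Algorithm MetaPlan

MetaPlan keeps the outer loop of MetaTS and replaces TS by the Bayes-optimal policy. It forces exploration only when some arm has been seen in too few tasks.

The first $m_0$ tasks are a warm-up. Let $j_0=\lceil\lambda\rceil$ and $\chi=\sigma_q^2/(\sigma_q^2+\sigma_0^2)$. In a warm-up task, the agent cycles through the arms $j_0$ times, computes the vector $\bar Y$ of average rewards, and draws
$$\nu_s\sim\mathcal N\big(\chi\bar Y,\ (\chi\sigma_0^2-\chi^2/j_0)I_K\big).\tag{3}$$

> **Algorithm 1 (MetaPlan).** For $s=1,\dots,m$:
> 1. If $s\le m_0$, cycle through the arms $j_0$ times and draw $\nu_s$ from (3).
> 2. If $s>m_0$, draw $\nu_s\sim Q_s$. If in addition $M_s<\sqrt s$, call the task *forced* and pull each arm once.
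> 3. Run $\pi_{\nu_s}$, starting from the empty history.
> 4. Compute $Q_{s+1}$ from (2), using all rewards of the task.
>
> Steps 1–3 stop as soon as the $n$ rounds of the task are used up.

## 4. Analysis

Section 4.1 states the regret bound and derives it from five lemmas. Section 4.2 interprets it, Section 4.3 states the lemmas, and Section 4.4 gives the lower bound.

### 4.1 Regret Bound

**Theorem 1.** *There are constants $C_0,C,c>0$, depending only on the three variances, such that MetaPlan with $m_0=\lceil C_0K^2\log K\rceil$ satisfies the following for all $n\ge K\ge2$, $m\ge2$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mu_*\sim Q$,*
$$R(m,n;P_*)\le m\,W(\mu_*)+c_1(\delta)\log m,$$
*where $c_1(\delta)=(K/\delta)^{CK}$. If $n\ge(K/\delta)^C$, one can take $c_1(\delta)=CK^4/\delta$. Moreover,*
$$\mathbb E[\mathcal E(\mu_*)]\le CK^4\big(\log m+\min\{1,Kn^{-c}\}\sqrt m\big).$$

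*Proof.* We use the weight $w(\mu)=\exp[\|\mu\|_\infty^2/(32\sigma_q^2)]\ge1$ and abbreviate $w=w(\mu_*)$. Bounding the maximum by a sum gives the first inequality below. Lemma 3, (1), and Young's inequality give the second:
$$\mathbb Ew^8\le\sqrt2K,\qquad \ell(\mu,\nu)+\mathbb E_\mu\Gamma\le CK^{9/8}w(\mu)\,e^{C\|\mu-\nu\|^2}.\tag{4}$$

By Lemma 2, the warm-up contributes at most $m_0j_0\mathbb E\Gamma\le CK^4$ to $\mathbb E\mathcal E$. For $s>m_0$, let
$$\xi_s=\nu_s-\mu_*,\qquad \ell_s=\ell(\mu_*,\nu_s),\qquad Z_s=\ell_s+\mathbb 1\{s\text{ is forced}\}\,\mathbb E_{\mu_*}\Gamma .$$
Stopping a policy early cannot increase its regret. So task $s$ contributes at most $\mathbb E[Z_s\mid\mu_*]$ to $\mathcal E$. Each warm-up or forced task raises $M_s$ by one. By induction, $M_s\ge\max\{m_0,\sqrt{s-1}\}$ for $s>m_0$. Also, at most $\sqrt t$ of the first $t$ tasks are forced.

*Large errors.* Given the earlier tasks, $\nu_s$ and $\mu_*$ are independent draws from $Q_s$. Thus $\xi_s$ is centered Gaussian, with independent entries of variance at most $C/M_s$. For large $C_0$, the factor $e^{C\|\xi_s\|^2}$ in (4) therefore has $L^4$ norm at most $2$.

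Let $\varepsilon_0=1/(2K)$. Let $G_s$ be the event that $\|\xi_t\|_\infty\le\varepsilon_0$ for all $\max\{m_0,s/2\}<t\le s$. A union bound gives $\mathbb P(G_s^c)\le2Ks\,e^{-c(m_0+\sqrt s)/K^2}$. By (4) and Hölder's inequality,
$$\sum_{s>m_0}\mathbb E[Z_s;G_s^c]\le CK^2e^{-cm_0/K^2}\sum_{s\ge1}\sqrt s\,e^{-c\sqrt s/K^2}\le CK^8e^{-cm_0/K^2}\le C$$
when $C_0$ is large enough.

*Small errors.* Let $\varepsilon_j=2^{-j}\varepsilon_0$. If $\varepsilon_j/2<\|\xi_s\|_\infty\le\varepsilon_j$, then $\ell_s\le\Omega(\mu_*,\varepsilon_j)$ by Lemma 4. We condition on $\mu_*$, apply Lemma 6, and then integrate using Lemma 4. For $M\ge1$, this gives
$$\mathbb E[w\ell_s;\,G_s,\,M_s\ge M]\le CK^{7/2}\sum_{j\ge0}\varepsilon_j^2\min\{1,Ke^{-c\varepsilon_j^2M}\}\le\frac{CK^4}{M}.\tag{5}$$
For the last step, the terms with $c\varepsilon_j^2M\le2\log K$ sum to at most $C\log K/M$, and the others to at most $\sum_j\varepsilon_j^2e^{-c\varepsilon_j^2M/2}\le C/M$. Since $M_s\ge1$, the final bound also holds for $0<M<1$.

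*Moderate priors.* Fix $B\ge0$, let $\mathcal B=\{\|\mu_*\|_\infty\le B\}$, and take $p$ from Lemma 5. Condition on a value of $\mu_*$ in $\mathcal B$ and fix an arm $i$. In any task $t$, given the past, the event
$$\{\text{arm $i$ is pulled}\}\cup\{t>m_0,\ \|\xi_t\|_\infty>\varepsilon_0\}$$
has probability at least $p$. We may assume $m_0\ge4$, so at least $s/4$ tasks lie strictly between $s/2$ and $s$. The Chernoff bound gives
$$\mathbb P(G_s,\ M_s<ps/8\mid\mu_*)\le Ke^{-ps/32}.$$
On $G_s$ we have $Z_s\le CK^{9/8}w$, so these events contribute at most $CK^3/p$ in total.

On $G_s\cap\{M_s\ge ps/8\}$, the losses $\ell_s$ contribute at most $CK^4p^{-1}\log m$ by (5). A task with $M_s\ge ps/8$ can be forced only if $\sqrt s<8/p$, so at most $8/p$ such tasks are forced. Adding all contributions, we get
$$\mathbb E[\mathcal E;\mathcal B]\le CK^4p^{-1}\log m.\tag{6}$$

*Extreme priors.* Outside $\mathcal B$ we have $1\le we^{-B^2/(32\sigma_q^2)}$. We apply (5) with $M=\sqrt{s-1}$ and recall that at most $\sqrt m$ tasks are forced. Including the warm-up and the large errors,
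$$\mathbb E[\mathcal E;\mathcal B^c]\le CK^4\big(1+e^{-cB^2}\sqrt m\big).\tag{7}$$

*Choice of $B$.* For the first claim, take $B^2=2\sigma_q^2\log(4K/\delta)$, so that $\mathbb P(\mathcal B^c)\le\delta/2$. Since $\mathcal E\ge0$, Markov's inequality and (6) give $\mathcal E\le CK^4(p\delta)^{-1}\log m$ with probability at least $1-\delta$. In Lemma 5 we have $\beta\le C\log(K/\delta)$, which yields both values of $c_1(\delta)$.

For the expectation, let $C_2$ be the constant in Lemma 5. If $L\ge2C_2(1+\log K)$, take $B^2=L/(2C_2)$. Then $p=1/2$, and we add (6) and (7). Otherwise $Kn^{-c}\ge1$ for small enough $c$, and we use (7) with $B=0$. ∎

### 4.2 Discussion

The first term of Theorem 1 cannot be lowered, since no algorithm has regret below $mW(\mu_*)$. In particular, it is at most the regret of TS with the true prior. So Theorem 1 also holds with the leading term of Kveton et al. (2021), including their $\tilde O(Km)$, while their $\tilde O(Kn^2\sqrt m+n)$ becomes $c_1(\delta)\log m$. By Lemma 8, $W(\mu_*)\le CK(\rho(\mu_*)+\log^2n)$. For fixed $K$ and $\delta$, the total regret is therefore $O(m\log^2n)$.

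Later analyses often average over $\mu_*$. In that form, our cost of learning the prior is $O(\sqrt m)$ uniformly in $n$, compared with $\tilde O(\sqrt{mn})$ in Basu et al. (2021). It is $O(K^4\log m)$ once $n^c\ge K\sqrt m$. We do not prove a logarithmic bound in expectation for shorter horizons. The obstacle is the rare priors under which the optimal policy almost never pulls some arm.

Removing the $\tilde O(Km)$ term matters. Lemma 2 shows that an overhead of that order is achievable, on average over $\mu_*$, without carrying any information between tasks.

### 4.3 Key Lemmas

The five lemmas below are proved in Appendix A. The first says that knowing the prior is worth at most $j_0$ pulls of each arm.

**Lemma 2.** *Averaged over $\mu_*\sim Q$, the regret in a warm-up task is at most $\mathbb EW(\mu_*)+j_0\mathbb E\Gamma$.*

The second lemma is the main step. Its bound does not involve $n$.

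**Lemma 3.** *For all $\mu,\nu\in\mathbb R^K$, with $d=1+\|\mu-\nu\|$,*
$$\ell(\mu,\nu)\le K\exp[Cd(d+\rho(\mu))].$$

The proof has three ingredients. An optimal policy almost always pulls each arm on the order of $\log n$ times, so these pulls can be moved to the start at little cost. A wrong prior mean is equivalent to a small shift of the rewards from these pulls. Finally, the regret cannot depend strongly on the noise in these rewards, because otherwise one extra pull of each arm would let us beat the optimum.

The third lemma turns this bounded loss into a quadratic one. The optimal policy can jump as $\nu$ varies, so we average over $\mu$.

**Lemma 4.** *For each $0<\varepsilon\le1/(2K)$, there is a function $\Omega(\cdot,\varepsilon)\ge0$ such that $\ell(\mu,\nu)\le\Omega(\mu,\varepsilon)$ whenever $\|\nu-\mu\|_\infty\le\varepsilon$, and*
$$\mathbb E[w^2\,\Omega(\mu_*,\varepsilon)]\le CK^{7/2}\varepsilon^2.$$

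For comparison, the sensitivity bound of Kveton et al. (2021) for TS is of order $n^2\varepsilon$. The fourth lemma shows that the optimal policy gathers information about every arm without being forced to.

**Lemma 5.** *Let $\|\mu\|_\infty\le B$, $\|\nu-\mu\|\le1$, and $\beta=1+B^2+\log K$. Under $\mathbb P_\mu$, the policy $\pi_\nu$ pulls any given arm with probability at least $p=e^{-CK\beta}$. There is a constant $C_2$ such that one can take $p=1/2$ if $L\ge C_2\beta$.*

The last lemma controls the sampled prior. It is conditional on $\mu_*$, because $\Omega$ depends on $\mu_*$.

**Lemma 6.** *For $s>m_0$, $M\ge1$, and $\varepsilon>0$,*
$$\mathbb P(\|\nu_s-\mu_*\|_\infty>\varepsilon,\ M_s\ge M\mid\mu_*)\le CKw\,e^{-c\varepsilon^2M}.$$

### 4.4 Lower Bound

**Theorem 7.** *For every $K\ge2$ and $n\ge2$, there is $c_2>0$, depending on $K$, $n$, and the variances, such that every algorithm satisfies, for every $m\ge2$,*
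$$\mathbb P\big(\mathcal E(\mu_*)\ge c_2\log m\big)\ge c_2 .$$

The proof is in Appendix C. Thus, for small $\delta$, the factor $\log m$ in Theorem 1 cannot be improved at any fixed horizon. We do not claim that $c_2$ is uniform in $n$.

## 5. Related Work

The model, the meta-posterior, and the idea of sampling one prior per task are due to Kveton et al. (2021). AdaTS (Basu et al., 2021) integrates out the prior mean instead. Its bound consists of $\tilde O(m\sqrt n)$ for learning the instances and $\tilde O(\sqrt{mn})$ for learning the prior. Hong et al. (2022) analyze hierarchical TS for sequential and parallel tasks. Guan and Xiong (2024) sharpen that analysis, and give a gap-dependent $O(m\log(mn)\log n)$ bound for a UCB variant. These results bound the total regret and do not show that the regret per task approaches the optimum.

The closest works compare an algorithm directly with its informed version. Bastani et al. (2019) obtain a difference of $\tilde O(\sqrt{mn})$ for TS in dynamic pricing. They introduced *prior alignment*, which trades a wrong prior mean for shifted rewards and which we use in Lemma 3. Wan et al. (2021) apply it to multi-armed bandits with task features. Peleg et al. (2022) extend it to general posterior-based algorithms in linear bandits, with an overhead of $\tilde O(\sqrt m)$ times the single-task regret. These analyses force exploration in every task. Simchowitz et al. (2021) bound the sensitivity of TS and related algorithms for general priors by $\tilde O(n^2\varepsilon)$, where $\varepsilon$ is a total variation distance. Several of these works cover more general models than ours, with efficient algorithms. We know of no earlier bound that is both sublinear in $m$ and uniform in $n$ against the Bayes-optimal policy.

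We also borrow several tools. Sampling a model and planning optimally for it is posterior sampling for reinforcement learning (Strens, 2000; Osband et al., 2013). A square-root schedule of forced exploration appears in Garivier and Kaufmann (2016). Lemma 8 integrates a gap-dependent bound over the prior, following Lai (1987) and Atsidakou et al. (2023). Lemma 9 uses the change of measure of Lai and Robbins (1985). Regenerating a Gaussian sample from its mean is a classical use of sufficiency, and appears in sample amplification (Axelrod et al., 2022). Theorem 7 uses Le Cam's two-point method.

## 6. Conclusions

In Gaussian bandits, an agent that learns the prior can stay within $O(\log m)$ of the best informed agent with high probability, however long the tasks are. This rate in $m$ is optimal.

Three limitations remain. First, we know of no efficient way to compute $\pi_\nu$. Our proof relies on its optimality, so it does not sharpen the analysis of MetaTS with TS inside. Second, our dependence on $K$ and $\delta$ is worse than that of Kveton et al. (2021), especially at short horizons, and we do not track the dependence on the variances. Third, we leave open whether the expected excess regret is $O(\log m)$ for all $n\ge K$.

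## A. Regret Bound Lemmas

We first describe a device used only in the analysis. Give each arm a *tape* of rewards, independent given $\theta$, whose $j$-th entry is returned by the $j$-th pull. Let $\hat D_j$ be one plus the range of the $K$ averages of the first $j$ entries. Put
$$a=\frac{L}{144+16\lambda},\qquad k=\min\{j\ge1:\ j\hat D_j^2\ge a\}\le\lceil a\rceil .$$

The *replay* of a policy $\pi$ cycles through the arms $k$ times (*stage 1*) and then $k$ more times (*stage 2*). It then runs $\pi$ for $n$ steps. The first $2k$ requests for each arm are answered from the stored rewards, and later requests by real pulls.

If $\pi$ requests arm $i$ a total of $N_i$ times, the *cost* of the replay is the regret of all its pulls, $\sum_i\Delta_i\max\{N_i,2k\}$. The replay makes at least $n$ pulls, and its cost is at least the regret of $\pi$. Since $k$ is a stopping time, the stage-2 rewards are fresh given $\theta$ and stage 1. Lemma 9 in Appendix B bounds the cost of replaying an optimal policy.

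### Proof of Lemma 2

The initial pulls cost at most $j_0\mathbb E\Gamma$. Given $\theta_s$, the vector in (3) has law $\mathcal N(\chi\theta_s,\chi\sigma_0^2I_K)$. This is also the law of $\mu_*$ given $\theta_s$. So $(\nu_s,\theta_s)$ and $(\mu_*,\theta_s)$ have the same law. A full run of $\pi_{\nu_s}$ on fresh rewards therefore has expected regret $\mathbb EW(\mu_*)$, and a truncated run has no more. ∎

### Proof of Lemma 3

Let $\rho=\rho(\mu)$, so that $\rho(\nu)\le d+\rho$. Let $h=\lambda(\mu-\nu)$, which we may assume is nonzero. Let $C_1$ be the constant in Lemma 9.

Suppose first that $L<C_1(d+\rho)^2$. Under $\mathbb P_\mu$, the log-likelihood ratio of the two priors is $\mathcal N(q^2/2,q^2)$ with $q=\sqrt\lambda\|\mu-\nu\|$. It exceeds $q^2/2+2q\sqrt L$ with probability at most $n^{-2}$. The regret is always at most $nD$. Splitting on this event and applying Cauchy–Schwarz gives
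$$r(\mu,\pi_\nu)\le e^{q^2/2+2q\sqrt L}\,W(\nu)+C\rho .$$
Lemma 8 gives $W(\nu)\le CK(d+\rho)^4$, and the claim follows.

From now on $L\ge C_1(d+\rho)^2$, so Lemma 9 applies to both $\mu$ and $\nu$. In particular, every replay costs at most $2nD$.

Consider the *shifted replay* of $\pi_\nu$, which adds $h_i/k$ to each stage-2 reward of arm $i$ before passing it to $\pi_\nu$. Let $X$ be its cost. Let $\eta$ be the vector of unshifted stage-2 averages minus $\theta$. Given $\theta$ and stage 1, $\eta\sim\mathcal N(0,I_K/k)$.

**Step 1: the shifted replay is nearly optimal under $\mu$.** We show that
$$\mathbb E_\mu X\le W(\mu)+e^{Cd^2}n^{-c}.\tag{8}$$
Let $\mathcal D$ be the data of both stages, including $k$, and let $Y$ be the vector of reward sums in $\mathcal D$. Under prior mean $\alpha$, the posterior has precision $\lambda+2k$ and mean $x_\alpha(\mathcal D)=(\lambda\alpha+Y)/(\lambda+2k)$. Given $\mathcal D$, the expected cost of any replay is at least
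$$V_\alpha(\mathcal D)=2k\,\mathbb E_\alpha[\Gamma\mid\mathcal D]+W_{n-2kK}(x_\alpha(\mathcal D),\lambda+2k).$$
Also $\mathbb E_\alpha V_\alpha\ge W(\alpha)$, because $\mathbb E_\alpha V_\alpha$ is the regret of an $n$-round policy.

Write the conditional expected cost of the unshifted replay of $\pi_\nu$ under $\mathbb P_\nu$ as $V_\nu(\mathcal D)+S(\mathcal D)$, with $S\ge0$. Lemma 9 gives
$$\mathbb E_\nu S\le n^{-c},\qquad \mathbb E_\mu V_\mu\le W(\mu)+n^{-c}.$$

Let $\mathcal D'$ be the shifted data. It has the same $k$ as $\mathcal D$, and $x_\nu(\mathcal D')=x_\mu(\mathcal D)$. The two posteriors thus coincide, and
$$\mathbb E_\mu[X\mid\mathcal D]=V_\mu(\mathcal D)+S(\mathcal D').$$
The law of $(\theta,\mathcal D')$ under $\mathbb P_\mu$ has density
$$\Lambda=\exp\Big[\langle h,\theta-\nu\rangle-\frac{\|h\|^2}{2\lambda}+\langle h,\eta\rangle-\frac{\|h\|^2}{2k}\Big]$$
with respect to the law of $(\theta,\mathcal D)$ under $\mathbb P_\nu$. For $j\ge1$, it satisfies $\mathbb E_\nu\Lambda^j\le e^{Cj^2d^2}$.

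Now use $\Lambda\le t+t^{-j}\Lambda^{j+1}$ with $t=n^{c/2}$ and $j=6/c$. Since $\|S\|_2\le2n\|D\|_2\le Cn^2$,
$$\mathbb E_\mu S(\mathcal D')=\mathbb E_\nu[S\Lambda]\le n^{-c/2}+n^{-3}\|S\|_2\|\Lambda^{j+1}\|_2\le n^{-c/2}+e^{Cd^2}n^{-1}.$$
This proves (8).

The rest of the proof is under $\mathbb P_\mu$. Let $\mathbb E'$ denote expectation given stage 1, and let $\bar X=\mathbb E'X$. Given stage 1, any continuation that makes at least $n$ pulls in total has expected total cost at least
$$V=k\,\mathbb E'\Gamma+W_{n-kK}(\mathbb E'\theta,\lambda+k).$$
As before, $\mathbb EV\ge W(\mu)$. Hence
$$\bar X\ge V,\qquad \mathbb E[\bar X-V]\le e^{Cd^2}n^{-c}.\tag{9}$$

**Step 2: one extra pull of each arm.** Let $u=\langle h,\eta\rangle/\|h\|$ and $\gamma=\bar X-V+\mathbb E'\Gamma$. We show that, for all real $y$,
$$\big|\mathbb E'[(X-\bar X)e^{\mathrm iyu}]\big|\le2\gamma\,e^{y^2/2}.\tag{10}$$
Generate stage 2 in another way. Pull each arm $k+1$ times. Add $\zeta/\sqrt{k(k+1)}$ to the vector of averages, where $\zeta\sim\mathcal N(0,I_K)$ is independent of everything else. Given $\theta$ and stage 1, the result is $\mathcal N(\theta,I_K/k)$. For each arm, turn its entry into $k$ synthetic rewards by adding $k$ independent standard normals with their average removed.

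The synthetic rewards have exactly the law of stage 2, so we may define $X$ and $u$ from them. This procedure costs $X+\Gamma$.

Let $Z=\langle h,\zeta\rangle/\|h\|$, which is independent of $\theta$ and stage 1. For each fixed value of $Z$, the procedure is a legitimate continuation of stage 1. Hence $\mathbb E'[X\mid Z]+\mathbb E'\Gamma\ge V$. So $\mathbb E'[X\mid Z]-\bar X$ is at least $-\gamma$ and has mean zero, which gives
$$\mathbb E'\big|\mathbb E'[X\mid Z]-\bar X\big|\le2\gamma .$$

Let $b_k=\sqrt{k/(k+1)}$. Given $\theta$, stage 1, and the synthetic rewards, $Z$ is $\mathcal N(b_ku,b_k^2)$ and independent of $X$. Therefore
$$\mathbb E'[(X-\bar X)e^{\mathrm iyZ/b_k}]=e^{-y^2/2}\,\mathbb E'[(X-\bar X)e^{\mathrm iyu}].$$
The left side is at most $2\gamma$ in absolute value, which proves (10).

**Step 3: removing the shift.** Let $\tau=4\sqrt{L/k}\ge1$, $z=u/\tau$, and $\kappa=\|h\|\tau$. Given stage 1, $z\sim\mathcal N(0,1/(16L))$.

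Reweighting by $\exp[-\kappa z-\|h\|^2/(2k)]$ lowers the means of the stage-2 rewards by $h/k$. This turns the shifted replay into the unshifted one. The weight has conditional mean one, so
$$r(\mu,\pi_\nu)\le\mathbb E\big[Xe^{-\kappa z-\|h\|^2/(2k)}\big]\le\mathbb EX+\mathbb E\big|\mathbb E'[(X-\bar X)e^{-\kappa z}]\big|.\tag{11}$$

Choose $T(z)=\sum_{j=0}^3t_je^{\mathrm ijz}$ with the same Taylor coefficients at zero as $e^{-\kappa z}$, up to order three. The coefficients solve a fixed Vandermonde system, so $|t_j|\le C(1+\kappa)^3\le Ce^\kappa$. On $[-1,1]$ we have $1-\cos z\ge z^2/3$. Taylor's theorem on that interval and the triangle inequality outside it give
$$|e^{-\kappa z}-T(z)|\le Ce^{2\kappa}(1-\cos z)^2+Ce^{\kappa|z|}\mathbb 1\{|z|>1\}.$$

As functions of $u$, both $T(z)$ and $(1-\cos z)^2$ are trigonometric polynomials with frequencies in $[-3,3]$. So (10) gives $|\mathbb E'[(X-\bar X)T(z)]|\le Ce^\kappa\gamma$. Using also $(1-\cos z)^2\le z^4/4$, it gives
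$$\mathbb E'[(X+\bar X)(1-\cos z)^2]=\mathbb E'[(X-\bar X)(1-\cos z)^2]+2\bar X\,\mathbb E'(1-\cos z)^2\le C\gamma+\frac{C\bar X}{L^2}.$$
Finally, $\mathbb P(|z|>1)\le2n^{-8}$. By Hölder's inequality,
$$\mathbb E[(X+\bar X)e^{\kappa|z|};|z|>1]\le\|X+\bar X\|_4\,\big\|e^{\|h\||u|}\big\|_4\,\sqrt2\,n^{-4}\le e^{Cd^2}.$$
Since $|X-\bar X|\le X+\bar X$, these three bounds together with (8) and (11) yield
$$\ell(\mu,\nu)\le e^{Cd^2}+C\,\mathbb E\big[e^{2\kappa}(\gamma+\bar X/L^2)\big].\tag{12}$$

**Step 4: averaging over stage 1.** Let $b(\theta)$ be as in Lemma 8. Running the policy of that lemma after stage 1 shows that $V\le k\mathbb E'\Gamma+\mathbb E'b(\theta)$. Since $1\le k\le L$,
$$\gamma+\bar X/L^2\le2(\bar X-V)+\mathbb E'[2\Gamma+b(\theta)/L^2].$$
We always have $\kappa\le4\lambda d\sqrt L$, so $e^{2\kappa}n^{-c}\le\exp[8\lambda d\sqrt L-cL]\le e^{Cd^2}$. With (9), this gives $\mathbb E[e^{2\kappa}(\bar X-V)]\le e^{Cd^2}$.

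If $k\ge a/(4D^2)$, then $\kappa\le CdD$. By Lemma 9, it follows that $\mathbb E[e^{2\kappa}\mid\theta]\le e^{CdD}+e^{Cd^2}$. Since $\kappa$ is determined by stage 1,
$$\mathbb E\big[e^{2\kappa}\,\mathbb E'[2\Gamma+b(\theta)/L^2]\big]\le\mathbb E\big[(e^{CdD}+e^{Cd^2})(2KD+b(\theta)/L^2)\big]\le Ke^{Cd(d+\rho)},$$
by (1) and Lemma 8. Substituting into (12) completes the proof. ∎

### Proof of Lemma 4

We first subtract from the regret a reference function that does not depend on the policy. Let $v=1/\lambda-1/(\lambda+1)$. A draw from $\mathcal N(\alpha,I_K/\lambda)$ can be generated as $x\sim\mathcal N(\alpha,vI_K)$ followed by $\theta\sim\mathcal N(x,I_K/(\lambda+1))$.

Let $S_\nu(x)\ge0$ be the regret of $\pi_\nu$ under the latter prior, minus $W_n(x,\lambda+1)$. With expectations over $x\sim\mathcal N(\alpha,vI_K)$, define
$$f_\nu(\alpha)=\mathbb ES_\nu(x)=r(\alpha,\pi_\nu)-\mathbb EW_n(x,\lambda+1),\qquad U(\alpha)=f_\alpha(\alpha).$$
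Then $f_\nu(\alpha)=U(\alpha)+\ell(\alpha,\nu)$.

After one pull of each arm, the posterior has precision $\lambda+1$ and its mean is distributed as $x$. Playing optimally from there shows that $W(\alpha)\le\mathbb E_\alpha\Gamma+\mathbb EW_n(x,\lambda+1)$. Hence $0\le U(\alpha)\le CK\rho(\alpha)$.

Fix $\mu$. By Lemma 3, $f_\nu(\alpha)\le Ke^{C\rho(\mu)}$ whenever $\alpha$ and $\nu$ are within distance $2$ of $\mu$. Now let both lie in the closed unit ball around $\mu$. For a unit vector $\mathbf e$, put $y=\langle\mathbf e,x-\alpha\rangle/v$. Differentiating the Gaussian density and using $S_\nu\ge0$,
$$\partial_{\mathbf e}^2f_\nu(\alpha)=\mathbb E[S_\nu(x)(y^2-1/v)]\le2\,\mathbb E[S_\nu(x)\cosh y]=e^{1/(2v)}\big(f_\nu(\alpha+\mathbf e)+f_\nu(\alpha-\mathbf e)\big).$$
This is at most $H=H(\mu)=Ke^{C\rho(\mu)}$. So $g_\nu(\alpha)=H\|\alpha\|^2/2-f_\nu(\alpha)$ is convex on the ball. The supremum of these functions over $\nu$ in the ball is $g(\alpha)=H\|\alpha\|^2/2-U(\alpha)$. It is convex too, and $g(\nu)=g_\nu(\nu)$.

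Let $\xi=\nu-\mu$ with $\|\xi\|_\infty\le\varepsilon$. Convexity of $g_\nu$ and of $g$ gives
$$g_\nu(\mu)\ge2g(\nu)-g(\mu+2\xi),\qquad 2g(\nu)\ge3g(\mu)-g(\mu-2\xi).$$
Let $\Psi(y)=g(\mu+y)+g(\mu-y)-2g(\mu)$. The two inequalities show that
$$\ell(\mu,\nu)=g(\mu)-g_\nu(\mu)\le\Psi(2\xi).$$
The function $\Psi$ is convex, even, and nonnegative on the unit ball, and $2\xi$ is the average of the vectors $2K\xi_ie_i$. Hence $\ell(\mu,\nu)$ is at most
$$\Omega(\mu,\varepsilon):=\frac1K\sum_i\Psi(2K\varepsilon e_i)=4K^2\varepsilon^2H(\mu)+\frac1K\sum_i\big[2U(\mu)-U(\mu+2K\varepsilon e_i)-U(\mu-2K\varepsilon e_i)\big].$$

It remains to integrate. Let $\varphi$ be $w^2$ times the density of $Q$. Since $\log w$ is convex, the AM–GM inequality gives $\varphi(\mu+y)+\varphi(\mu-y)\ge2\varphi(\mu)e^{-\|y\|^2/(2\sigma_q^2)}$. Changing variables and using $U\ge0$,
$$\int[2U(\mu)-U(\mu+y)-U(\mu-y)]\varphi(\mu)\,d\mu\le\frac{\|y\|^2}{\sigma_q^2}\int U\varphi .$$
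Both $U$ and $H$ are at most $CK^{9/8}w$, and $\mathbb Ew^3\le CK^{3/8}$ by (4). Thus $\mathbb E[w^2\Omega(\mu_*,\varepsilon)]\le CK^{7/2}\varepsilon^2$. ∎

### Proof of Lemma 5

Fix arm $i$, and note that $\rho(\nu)^2\le C\beta$. If $L\ge C_2\beta$ with $C_2$ large, Lemma 9 gives $\mathbb P_\nu(N_i=0)\le n^{-c}$. The likelihood ratio of the two priors has second moment at most $e^\lambda$ under $\mathbb P_\nu$. By Cauchy–Schwarz, $\mathbb P_\mu(N_i=0)\le(e^\lambda n^{-c})^{1/2}\le1/2$.

Now let $L<C_2\beta$ and $s_0=\sqrt{2/\lambda}$. We claim that $\pi_\nu$ never pulls an arm $j$ whose posterior mean under $\nu$ is below that of arm $i$ by some $g\ge2s_0\sqrt L$.

Suppose that it does at some history, and let $N\in[1,n]$ be its number of pulls of arm $j$ from then on. A competing policy draws an independent copy of $\theta_j$ from the posterior and uses it to simulate the rewards of arm $j$. Whenever $\pi_\nu$ asks for arm $j$, the competitor pulls arm $i$ and ignores the reward. The arms are independent under the posterior, so the competitor gains
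$$\mathbb E[N(\theta_i-\theta_j)]\ge\mathbb E(\theta_i-\theta_j)_+-n\,\mathbb E(\theta_j-\theta_i)_+\ge g-ns_0e^{-g^2/(2s_0^2)}\ge g-s_0/n>0,$$
where the expectations are under the posterior. This contradicts optimality and proves the claim.

Consider the event that the first tape entry of every arm $j\ne i$ is below $-C\sqrt\beta$. For $C$ large, one pull of such an arm lowers its posterior mean below $\nu_i-2s_0\sqrt L$. On this event, no arm is pulled twice before arm $i$ is pulled. Since $n\ge K$, arm $i$ is pulled. Under $\mathbb P_\mu$, these entries are independent $\mathcal N(\mu_j,1+1/\lambda)$ variables, so the event has probability at least $e^{-CK\beta}$. ∎

### Proof of Lemma 6

Fix $\mu_*$ and an arm $i$. Let $I=\sum_{t<s}\omega_{t,i}$ and $S=\sum_{t<s}\omega_{t,i}(\bar Y_{t,i}-\mu_{*,i})$. By Section 3.1, the likelihood ratio of the first $s-1$ tasks under $\mu_*+xe_i$ against $\mu_*$ is $\exp[xS-x^2I/2]$. It has mean one for each real $x$.

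If $M_s\ge M$, then $I\ge I_0:=M/(1+\sigma_0^2)$. Markov's inequality with $x=\pm\varepsilon/3$ gives
$$\mathbb P(|S|>\varepsilon I/3,\ I\ge I_0\mid\mu_*)\le2e^{-\varepsilon^2I_0/18}.$$
By (2), there is a standard normal $Z$ such that, on $\{I\ge I_0\}$,
$$|\nu_{s,i}-\mu_{*,i}|\le\frac{|S|}{I}+\frac{|Z|}{\sqrt{I_0}}+\frac{\|\mu_*\|_\infty}{\sigma_q^2I_0}.$$
The second term exceeds $\varepsilon/3$ with probability at most $2e^{-\varepsilon^2I_0/18}$. The indicator that the third exceeds $\varepsilon/3$ is at most $w\exp[-\sigma_q^2I_0^2\varepsilon^2/288]$, and $I_0^2\ge cM$. A union bound over the arms finishes the proof. ∎

## B. Technical Lemmas

**Lemma 8.** *There is a policy whose expected $n$-round regret in each instance $\theta$ is at most*
$$b(\theta)=\sum_{i:\Delta_i>0}\big(3\Delta_i+\min\{n\Delta_i,16L/\Delta_i\}\big).$$
*Moreover, $W(\mu)\le\mathbb E_\mu b\le CK(\rho(\mu)+L^2)$, and $\mathbb E_\mu[e^{tD}b]\le KL^2e^{Ct(t+\rho(\mu))}$ for $t\ge1$.*

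*Proof.* For $1$-sub-Gaussian rewards, UCB with confidence level $n^{-2}$ pulls a suboptimal arm $i$ at most $3+16L/\Delta_i^2$ times in expectation (Lattimore & Szepesvári, 2020, Theorem 7.1 and its proof). It also pulls it at most $n$ times. This gives the first claim.

The $i$-th term of $b$ is at most
$$3D+1+16L+16L\,\Delta_i^{-1}\mathbb 1\{1/n<\Delta_i<1\}.$$
Let $D_{-i}\le D$ be the value of $D$ computed without arm $i$. On the event in the indicator, $\Delta_i=\max_{j\ne i}\theta_j-\theta_i$ and $D\le D_{-i}+1$. Given the other arms, $\theta_i$ has density at most $\sqrt\lambda$. So for $t\ge0$,
$$\mathbb E_\mu[e^{tD}\Delta_i^{-1};\,1/n<\Delta_i<1]\le\sqrt\lambda\,L\,e^t\,\mathbb E_\mu e^{tD}.$$
The remaining claims follow from (1). ∎

**Lemma 9.** *There are constants $C_1,c>0$ such that the following holds if $L\ge C_1\rho(\nu)^2$.*

1. *We have $k\le L$ and $2kK\le n$. For every $\theta$, $\mathbb P(k<a/(4D^2)\mid\theta)\le n^{-c}$.*
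2. *The request counts of $\pi_\nu$ satisfy $\mathbb P_\nu(\min_iN_i<2k)\le n^{-c}$.*
3. *Under $\mathbb P_\nu$, the replay of $\pi_\nu$ has expected cost at most $W(\nu)+n^{-c}$.*

*Proof.* The assumption implies $n\ge e^{C_1}$, $K\le n^{1/C_1}$, and $\rho(\nu)\le\sqrt{L/C_1}$. For large $C_1$, this gives $k\le L$ and $2kK\le n$. It also lets us absorb fixed powers of $K$, $L$, and $\rho(\nu)$ into $n^{-c}$ by halving $c$.

Let $G$ be the event that, for all $i$ and all $j\le\lceil a\rceil$, the average of the first $j$ entries of tape $i$ is within $\frac14\sqrt{a/j}$ of $\theta_i$. Then
$$\mathbb P(G^c\mid\theta)\le2K\lceil a\rceil e^{-a/32}\le n^{-c}.$$
On $G$ we have $|\hat D_j-D|\le\frac12\sqrt{a/j}$ for these $j$. Taking $j=k$ gives $k\ge a/(4D^2)$, which proves the first claim.

If $k\ge2$, taking $j=k-1$ gives $k-1\le9a/(4D^2)$, so $2k\le9a/D^2$. The last inequality also holds if $k=1$ and $D^2\le a$. Since $1+2\|\nu\|_\infty\le\sqrt a/2$, we have $\mathbb P_\nu(D^2>a)\le2Ke^{-\lambda a/32}\le n^{-c}$.

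Note that $\lceil D\rceil\le2D$. So on $G\cap\{D^2\le a\}$, the event $N_i<2k$ implies, for some integer $1\le q\le2\sqrt a$, the event
$$E_{i,q}=\{\lceil D\rceil=q,\ N_i\le J\},\qquad J=\lfloor36a/q^2\rfloor .$$

Whether $N_i\le J$ is determined by the first $J$ entries of tape $i$ and the first $n$ entries of the other tapes. Let $P$ be the joint law of $\theta$ and these entries. Let $P'$ be their law after adding $q$ to $\theta_i$ and leaving the entries unchanged. This shifts $\theta_i$ by $q$ and $J$ independent noise variables by $-q$. Hence
$$\mathbb E_P(dP'/dP)^2=e^{q^2(\lambda+J)}\le e^{(4\lambda+36)a}=n^{1/4}.$$

The shift maps $E_{i,q}$ into $F=\{\theta_i\ge1+\max_{j\ne i}\theta_j,\ N_i\le J\}$. On $F$, the regret of $\pi_\nu$ is at least $n-J\ge n/2$. So $P(F)\le2W(\nu)/n\le n^{-3/4}$ by Lemma 8. By Cauchy–Schwarz,
$$P(E_{i,q})\le P'(F)\le(n^{1/4}n^{-3/4})^{1/2}=n^{-1/4}.$$
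A union bound over $i$ and $q$ proves the second claim.

Finally, the cost of the replay exceeds the regret of $\pi_\nu$ by at most $2LKD\,\mathbb 1\{\min_iN_i<2k\}$. The third claim follows from the second, Cauchy–Schwarz, and (1). ∎

## C. Proof of the Lower Bound

In this section, constants may also depend on $K$ and $n$. Let $\mathcal E_s(\mu)\ge0$ be the contribution of task $s$ to $\mathcal E(\mu)$. Fix $\mu\in\mathcal C=[2,3]\times[0,1]^{K-1}$ and let $\mu'=\mu+s^{-1/2}e_1$. We first show that, for some $c_3>0$,
$$\mathcal E_s(\mu)+\mathcal E_s(\mu')\ge c_3/s.\tag{13}$$

Let $x$ and $x'$ be the posterior means of $\theta_s$ after $n-1$ rounds, under prior means $\mu$ and $\mu'$. Replacing the last action by a maximizer of $x$ gives a policy whose regret under $\mu$ is still at least $W(\mu)$. Hence $\mathcal E_s(\mu)$ is at least the expectation of $\max_ix_i-x(A_{s,n})$ under $\mu$. The same holds for $\mu'$ and $x'$.

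Put $g=\lambda/(3(\lambda+n)\sqrt s)$. The vectors $x$ and $x'$ differ only in their first entry, and $x_1'\ge x_1+3g$. Let $E$ be the event that both of the following hold:

- each of the first $n-2$ rewards in task $s$ is within $1/4$ of the entry of $\mu$ for the pulled arm;
- $\max_{j\ne1}x_j-x_1\in[g,2g]$.

On $E$, arm 1 loses at least $g$ under $x$, and every other arm loses at least $g$ under $x'$. Let $P$ and $P'$ be the two laws of $\theta_1,\dots,\theta_{s-1}$ and the history before the last action. That action has the same conditional law in both models. Therefore
$$\mathcal E_s(\mu)+\mathcal E_s(\mu')\ge g\int_E\min\{dP,dP'\}.$$

The two laws of $(\theta_1,\dots,\theta_{s-1})$ are Gaussians at Mahalanobis distance at most $\sqrt\lambda$, so their overlap is at least a constant. Given these instances, the earlier histories have the same law in both models.

Under the first condition in $E$, the posterior mean under $\mu$ after $n-2$ rounds is at least $7/4$ for arm 1 and at most $5/4$ for the others. Whichever arm is pulled next, its posterior mean is affine in the reward, with slope in $[1/(\lambda+n),1]$. So the second condition holds for an interval of rewards that has length at least $g$ and lies in a bounded range.

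Along these bounded histories, the predictive density of each reward is at least a constant in both models. Thus $\int_E\min\{dP,dP'\}\ge cg$, which proves (13).

Now let $\mathcal C^+=[2,4]\times[0,1]^{K-1}$ and
$$\mathcal S=\{\mu\in\mathcal C^+:\ \mathcal E(\mu)<(c_3/8)\log m\}.$$
Suppose that $\mathcal C^+\setminus\mathcal S$ has volume at most $1/4$. Then, for each $s$, the points $\mu\in\mathcal C$ with $\mu,\mu'\in\mathcal S$ have volume at least $1/2$. Integrating (13) over them gives $\int_{\mathcal S}\mathcal E_s\ge c_3/(4s)$. Summing over $s$ gives $\int_{\mathcal S}\mathcal E\ge(c_3/4)\log m$. This contradicts the definition of $\mathcal S$, whose volume is at most $2$.

So $\mathcal C^+\setminus\mathcal S$ has volume above $1/4$. The density of $Q$ is bounded below on $\mathcal C^+$, and Theorem 7 follows. ∎
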